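# Local Gauges on Random Meshes

Claude

*Autonomous unpublished manuscript*

## Sharp orders for the singularities of equivariant reference frames

**Abstract.** A common alternative to gauge equivariant convolution is to compute a reference frame at each vertex from its neighbourhood. Such frames are known to be ambiguous on symmetric patches. We show that they are also singular on typical inputs. On a triangulated grid with independent, identically distributed vertex data, every rotation equivariant rule of radius $L$ makes each face singular with probability at least $1/(12(2L+1)^2)$, even if the rule is learned, randomised or discontinuous. On a flat grid, the parallel transporters in the resulting gauge have a mean squared angle of order at least $L^{-2}\log L$. A linear Gauge Equivariant Mesh CNN applied to noise attains both orders. On Poisson–Delaunay meshes of the plane and of large spheres, the inverse square law holds for direction fields of every rotational order.

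## 1 Introduction

An anisotropic kernel can be applied at a vertex of a mesh only after a reference direction, or *gauge*, has been chosen there. The Gauge Equivariant Mesh CNN (GEM-CNN) of de Haan et al. (2021) makes this choice irrelevant, by constraining the kernels and parallel transporting features along edges. The competing approach is to choose the gauge well. The baseline in that paper computes SHOT frames (Tombari et al., 2010) from the local geometry and passes messages without transporters.

De Haan et al. (2021, App. F.2.2) identify a failure mode of such heuristics: a rotationally symmetric patch has no preferred direction. On its own, this leaves the heuristics much room. Noisy meshes have no symmetric patches, and ties can be broken at random. Topology forces little, since the Poincaré–Hopf theorem allows a frame field without singularities on the plane and with two on the sphere. One might therefore hope that a good enough local rule produces frames that are smooth almost everywhere.

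We determine, up to constant factors, how far this hope can be realised on random meshes. Locality and equivariance together force a constant expected number of singularities *per receptive field*. We assume that the mesh and its signals are generated locally from independent data with a rotation invariant law. Nothing is assumed about the architecture, cost or continuity of the rule. The proof rotates the data inside one receptive field and leaves the rest in place. The frame at the centre has to turn with the data, and independent parts of the surroundings cannot reliably agree on which way it turned.

In Sec. 2 we define local gauges and give a rule of optimal order. Sec. 3 bounds the number of singularities and Sec. 4 the size of the transporters. Formal statements and proofs are in the appendices.

## 2 Gauges from Local Data

We first consider a planar lattice triangulated by edges in three directions, such as a pixel grid with one diagonal per square. Let $B_L(p)$ be the set of vertices within $L$ hops of $p$. Let $\Gamma$ be the group $C_2$ generated by the half-turn about the origin. On the equilateral grid we may also take $\Gamma=C_6$.

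Each vertex carries a *label* $\omega_p$, which may contain a height, input features and random seeds. The labels are independent and identically distributed. They may include geometric features, so we let $\Gamma$ act on them, preserving their law. A rotation $R\in\Gamma$ acts on a configuration by $(R\omega)_{Rp}=R\omega_p$.

A *$k$-direction field* consists of an angle $\varphi_p\in\mathbb R/\frac{2\pi}{k}\mathbb Z$ at each vertex and a real *turning angle* on each oriented edge, with

$$\eta_{pq}=-\eta_{qp},\qquad \eta_{pq}\equiv\varphi_q-\varphi_p \pmod{2\pi/k}.\tag{1}$$

A gauge has $k=1$, a principal curvature direction has $k=2$, and a cross field has $k=4$. Usually $\eta_{pq}$ is the shortest rotation, with ties broken by comparing scalar seeds at $p$ and $q$. Our lower bounds allow any other choice. A face $pqr$ is *singular* if $\eta_{pq}+\eta_{qr}+\eta_{rp}\neq0$.

A *rule of radius $L$* is a measurable map from labels to fields that commutes with translations, such that $\varphi_p$ depends only on the labels in $B_L(p)$ and $\eta_{pq}$ only on those in $B_L(p)\cup B_L(q)$. It is *equivariant* if, for each rotation $R\in\Gamma$ by an angle $\alpha$, almost surely

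$$\varphi_{Rp}(R\omega)=\varphi_p(\omega)+\alpha,\qquad \eta_{Rp,Rq}(R\omega)=\eta_{pq}(\omega).\tag{2}$$

Its *singularity density* $\delta$ is the probability that a given face is singular. This is the same for all faces.

The definition also covers curved meshes. Suppose, following the embedded MNIST experiment of de Haan et al., that independent heights are smoothed with a $\Gamma$-invariant filter of finite radius $b$. Consider any procedure that picks a tangent direction from the $L$-hop patch, $L\ge1$, and commutes with rigid motions and relabelling. It defines an equivariant rule of radius $L+b$, whose singular faces are those of non-zero index (App. A).

Algorithm 1 gives the rule that we use for upper bounds. Here $\rho_k$ is the irreducible representation of $\mathrm{SO}(2)$ of order $k$, and $g_{q\to p}$ is the transporter. Each update is a GEM-CNN layer whose kernels are multiples of the identity.

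> **Algorithm 1: Direction field from a linear GEM-CNN on the flat grid**
>
> **Input:** radius $L$, order $k$. Set $m=\lfloor L/3\rfloor+1$.
>
> Sample independent standard Gaussian features $F_p\in\mathbb C$ of type $\rho_k$.
>
> For $j=1,\dots,m-1$, apply three times the layer
> $$F_p\leftarrow-\cos(\pi j/m)\,F_p+\tfrac16\textstyle\sum_{q\in\mathcal N_p}\rho_k(g_{q\to p})F_q.$$
>
> **Output:** $\varphi_p=\frac1k\arg F_p$, with shortest rotations as turning angles.

## 3 Equivariance & Singularities

Take $k=1$ and rotate the labels in $B_L(0)$ by a half-turn. The new configuration has the same law as the old one. The frame at the origin is reversed, while frames more than $2L$ hops away are unchanged. Along a ray leaving the origin, the total turning therefore changes by an odd multiple of $\pi$.

If neither configuration has a singularity nearby, the changes along the left and right rays are equal. However, once the central labels are fixed, these two changes are independent, and by equivariance one is distributed as the *negative* of the other. Since neither is zero, they agree with probability at most $1/2$. One of the two configurations must therefore often contain a singularity.

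### 3.1 Grids

In Apps. B and C we prove that, for odd $k$, the least singularity density of an equivariant rule of radius $L$ satisfies

$$\frac{1}{12(2L+1)^2}\;\le\;\inf\delta\;\le\;\Big(\frac{\sqrt3}{2\pi}+o(1)\Big)\frac1{L^2}.\tag{3}$$

Here and below, upper bounds assume that the labels include Gaussian seeds.

If $\Gamma=C_6$ and $3\nmid k$, Eq. 3 holds with $9$ in place of $12$, and its two sides then differ asymptotically by a factor below $10$. In the remaining cases $|\Gamma|$ divides $k$, and the grid itself supplies a field without singularities.

### 3.2 Unstructured Meshes

The last exception suggests that fields of high order avoid the problem. This is an artefact of the grid. Let the vertices be a Poisson process of unit intensity, connected by the Delaunay triangulation, and let the rule read everything within a large distance $r$. The surface may be the plane or a sphere of radius at least $100r$.

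In App. F we show that, for *every* $k$, an equivariant rule has on average at least $c/r^2$ singular faces per unit area, where $c>0$ is an absolute constant. The order is attained for each $k$. On the sphere, the number of singularities thus grows with the number of receptive fields needed to cover the surface.

### 3.3 Relaxing the Assumptions

Learned rules may be only approximately equivariant. For a gauge on the grid, let $\varepsilon$ bound the probability that Eq. 2 fails at an edge by $\pi/4$ or more under the half-turn. In App. E we prove

$$3(2L+1)^2\,\delta+(2L+1)\,\varepsilon\ \ge\ \tfrac14.\tag{4}$$

Removing all singularities therefore requires $\varepsilon$ of order $1/L$, and this order suffices. Alternatively, one may keep exact equivariance and let each vertex enlarge its receptive field until it can decide. A gauge without singularities then requires a radius with infinite mean.

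## 4 Transporters

On a flat grid, a globally constant gauge makes all transporters trivial. In a locally computed gauge they are $g_{q\to p}\equiv\eta_{pq}$. Omitting the transporter from a vector valued message causes a relative error $|e^{i\eta_{pq}}-1|$, which for shortest rotations is comparable to $|\eta_{pq}|$.

Let $M_s$ be the largest value of $\mathbb E|\eta_{pq}|^s$ over the three edge directions. Table 1 gives its optimal order for every $s>0$ (App. D).

| Exponent | $0<s\le1$ | $1\le s<2$ | $s=2$ | $s>2$ |
|---|---|---|---|---|
| Least $M_s$ | $\Theta(L^{-1})$ | $\Theta(L^{-s})$ | $\Theta(L^{-2}\log L)$ | $\Theta(L^{-2})$ |

*Table 1: Optimal moments over equivariant rules of radius $L\ge2$, when $|\Gamma|\nmid k$. Constants depend on $s$ and $k$.*

The logarithm separates frames from features. The feature $F$ in Algorithm 1 has relative mean squared differences $O(L^{-2})$ across edges. No equivariant local feature of unit norm is this smooth, because it cannot shrink to zero at the singularities.

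## 5 Related Work

Frames derived from the local geometry are used by Tombari et al. (2010) and Boscaini et al. (2016). Huang et al. (2019) and Yang et al. (2020) instead orient their kernels by globally optimised direction fields, to which our bounds do not apply. Our notions of turning angle and index are standard in that literature (Vaxman et al., 2016). Bronstein et al. (2021) observe that frames with few singularities can often be built in practice, and that filter responses are irregular near those that remain. Weiler et al. (2021) discuss the obstructions that come from the topology of the surface.

For learned canonicalisation (Kaba et al., 2023), the closest result is that of Dym et al. (2024), who prove that continuous canonicalisation is impossible for several common group actions. Their discontinuities lie in the space of inputs and may have measure zero. We allow discontinuous rules and bound how often singularities occur on the mesh.

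The inverse square law was predicted in physics. Kibble (1976) argued that causally disconnected regions choose their phases independently and so trap defects. Quantitative versions assign independent phases to domains and interpolate them in a prescribed way (Vachaspati & Vilenkin, 1984). Exact densities are known for particular Gaussian fields (Berry & Hannay, 1977; Berry & Dennis, 2000), and our upper bounds are discrete calculations of this kind. We are not aware of an earlier proof of a lower bound that holds for all local equivariant rules.

Recombining local views is a standard method in distributed computing (Linial, 1992; Naor & Stockmeyer, 1995). Holroyd et al. (2017) use a height function to show that locally generated 3-colourings of the square grid need a radius with infinite second moment, which is analogous to Corollary E.1. To obtain the logarithm we discretise the vortex ball construction of Sandier (1998) and Jerrard (1999). Chebyshev filters were used in graph networks by Defferrard et al. (2016).

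## 6 Conclusions

Local symmetry of a mesh is not needed for heuristic gauges to fail. On the random meshes considered here, symmetry of the distribution already forces singularities at a rate set by the receptive field. On flat grids, no equivariant local rule improves on a normalised linear GEM-CNN by more than a constant factor, either in singularities or in mean squared transporters.

The optimal constant in Eq. 3 remains open. Our bounds need independence at long distances, so they do not apply to shapes whose large scale geometry supplies a direction. They concern the gauge itself, and do not bound the accuracy of a network trained to compensate for it.

## A Geometry & Index

Consider a mesh that is a height field over the plane. Its area weighted normals $n_p$ lie in the open upper hemisphere. Let $Q_p$ be the shortest rotation from the vertical $e_z$ to $n_p$, and describe a tangent direction at $p$ as $Q_p(\cos\varphi_p,\sin\varphi_p,0)$.

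The GEM-CNN transports a vector from $q$ to $p$ by the shortest rotation from $n_q$ to $n_p$. This is parallel transport on the unit sphere, whose holonomy is the enclosed area. Let $A_{pq}$ be the signed area of the spherical triangle $(e_z,n_p,n_q)$. In the gauge $\varphi$, the transporter then satisfies

$$g_{q\to p}\equiv\varphi_q-\varphi_p-A_{pq}.$$

Choose real representatives $g_{q\to p}=-g_{p\to q}$ modulo $2\pi/k$, for instance the shortest ones, and set $\eta_{pq}=g_{q\to p}+A_{pq}$. Eq. 1 holds, and

$$\eta_{pq}+\eta_{qr}+\eta_{rp}=g_{q\to p}+g_{r\to q}+g_{p\to r}+\operatorname{area}(n_p,n_q,n_r).$$

The right side is the turning relative to parallel transport plus the curvature of the face. By definition, this is $2\pi$ times the index.

The number $A_{pq}$ depends only on heights within one hop of the edge. It is invariant under rotations about $e_z$, and such a rotation adds its angle to $\varphi_p$. A procedure that commutes with rigid motions therefore satisfies Eq. 2.

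## B Deriving the Singularity Bound

We identify the vertices with $\{x\in\mathbb Z^3:x_1+x_2+x_3=0\}$, so that the hop distance to the origin is $|x|=\max_i|x_i|$. For an edge path $\gamma$, we write $\eta(\gamma)$ for the sum of its turning angles.

Let $\ell=2L+1$ and $e=(1,-1,0)$, and let $\gamma$ be the straight path from $0$ to $\ell e$. Let $R\in\Gamma$ be the rotation by $2\pi/N$, with $N\in\{2,3\}$. The paths $\gamma$ and $R\gamma$ cut a sector $\Sigma$ out of the hexagon $|x|\le\ell$. It has $6\ell^2/N$ faces and at most $5\ell$ boundary edges. Its *circulation* $W=\eta(\partial\Sigma)$ is the sum of the circulations of its faces, and lies in $\frac{2\pi}k\mathbb Z$.

**Lemma B.1.** *If $N\nmid k$, every equivariant rule of radius $L$ satisfies $\Pr(W\ne0)\ge(N-1)/N^2$.*

*Proof.* Let $Y$ be the set of vertices outside $B_L(0)$ that lie within $L$ hops of $\gamma$.

We first check that $Y$ and $RY$ are disjoint. Every $x\in Y$ has $x_1\ge-L$, $x_2\le L$ and $|x_3|\le L$. For $N=2$, points of $RY$ have $x_1\le L$ and $x_2\ge-L$. For $N=3$, we order the coordinates so that $Re=(0,1,-1)$, and the same two inequalities hold. A common point would thus lie in $B_L(0)$, which is excluded.

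Let $a$ be the labels of $\omega$ on $B_L(0)$, let $y$ be those on $Y$, and let $z$ be the labels of $R^{-1}\omega$ on $Y$. Then $a,y,z$ are independent, and $y$ and $z$ have the same law. By locality, $\eta(\gamma)=\Phi(a,y)$ for a measurable function $\Phi$. By equivariance, $\eta(R\gamma)=\Phi(R^{-1}a,z)$.

For $j\in\mathbb Z/N$, let $\omega^j$ be $\omega$ with $a$ replaced by $R^ja$. It has the same law as $\omega$. Put

$$u_j=\Phi(R^ja,y),\qquad v_j=\Phi(R^ja,z).$$

The outer arc of $\partial\Sigma$ is $2L+1$ hops from the origin. Neither its total turning $D$ nor the angle $\varphi_{\ell e}$ depends on $a$. The circulation in $\omega^j$ is therefore

$$W_j=u_j-v_{j-1}+D.\tag{5}$$

The angle at the origin depends on $a$ alone, so $\varphi_0(\omega^j)=\varphi_0(\omega)+2\pi j/N$. Eq. 1 gives

$$u_j\equiv u_0-2\pi j/N\pmod{2\pi/k}.$$

As $N$ is prime and does not divide $k$, the real numbers $u_j$ are distinct. The same holds for the $v_j$. Let $J$ and $J'$ be the indices at which $u$ and $v$ are largest. Given $a$, these indices are independent and have a common distribution $(\mu_j)$.

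If all $W_j$ vanish, Eq. 5 implies $J=J'+1$. Given $a$, this has probability $2\mu_0\mu_1\le\frac12$ for $N=2$, and $\mu_0\mu_1+\mu_1\mu_2+\mu_2\mu_0\le\frac13$ for $N=3$. Each $W_j$ has the law of $W$, so a union bound gives $N\Pr(W\neq0)\ge1-1/N$. ∎

**Theorem B.1.** *Every equivariant rule of radius $L$ has $\delta\ge1/(12\ell^2)$ if $k$ is odd, and $\delta\ge1/(9\ell^2)$ if $\Gamma=C_6$ and $3\nmid k$. If $|\Gamma|$ divides $k$, there is an equivariant rule with $\delta=0$.*

*Proof.* If $W\ne0$, some face of $\Sigma$ is singular. Hence $(6\ell^2/N)\,\delta\ge(N-1)/N^2$. If $|\Gamma|$ divides $k$, the field $\varphi=0$, $\eta=0$ satisfies Eq. 2. ∎

## C Attaining the Singularity Bound

From here on, $c$ and $C$ are positive constants that may change from line to line.

**Lemma C.1.** *Let $F,F'$ be non-zero linear combinations of independent standard complex Gaussians, with $\mathbb E|F'-F|^2\le\sigma^2\,\mathbb E|F|^2$. For $0<t\le\pi$,*

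$$\Pr\big(|\arg(F'/F)|\ge t\big)\le(2\pi\sigma/t)^2.$$

*Proof.* We may assume $\sigma<t/(2\pi)$. Write $F'-F=\beta F+Z$, with $Z$ independent of $F$. Then $|\beta|\le\sigma$ and $\mathbb E|Z|^2\le\sigma^2\mathbb E|F|^2$. The event in question implies

$$|\beta+Z/F|\ge\sin\min(t,\pi/2)\ge t/\pi,$$

and hence $|Z/F|\ge t/(2\pi)$. The modulus of a ratio of independent standard complex Gaussians exceeds $x$ with probability $1/(1+x^2)$, which gives the bound. ∎

**Theorem C.1.** *For $L\ge1$, Algorithm 1 is an equivariant rule of radius $L$ with*

$$\Pr(k|\eta_{pq}|\ge t)\le C/(Lt)^2.\tag{6}$$

*In particular, it has $\delta\le C/L^2$. There is also an equivariant rule of radius $L$ with $\delta=(\sqrt3/(2\pi)+o(1))L^{-2}$.*

*Proof.* The algorithm applies $3(m-1)\le L$ equivariant layers. We compute in a constant gauge. Averaging over neighbours is a Fourier multiplier with values in $[-\frac12,1]$. Write it as $\cos\theta(\kappa)$, where $\kappa\in[-\pi,\pi]^2$ is the frequency in lattice coordinates. Then $\theta\in[0,2\pi/3]$ and $c|\kappa|\le\theta\le C|\kappa|$.

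The numbers $\cos(\pi j/m)$ are the roots of the Chebyshev polynomial $U_{m-1}$. Up to a positive factor, the network therefore has the multiplier

$$P(\kappa)=\Big(\frac{\sin m\theta}{m\sin\theta}\Big)^3.$$

We have $P^2\ge c$ for $|\kappa|\le c/m$, and $P^2\le C\min(1,(m|\kappa|)^{-6})$ everywhere. Thus

$$\mathbb E|F_p|^2\ge c\,m^{-2},\qquad \mathbb E|F_q-F_p|^2\le C\int|\kappa|^2P^2\,d\kappa\le C\,m^{-4}.$$

Lemma C.1 gives Eq. 6. A singular face has an edge with $k|\eta|\ge2\pi/3$, so $\delta\le C/L^2$.

For the last statement, filter the noise instead with $w(x)=\max(L+1-|x|,0)$. There are $6j$ vertices with $|x|=j\geq 1$, so $\|w\|^2\sim L^4/2$. A shift by one edge changes $w$ by $\pm1$ at $(2+o(1))L^2$ vertices and leaves it unchanged elsewhere. The normalised filters at the corners of a face are therefore unit vectors at mutual squared distance $(4+o(1))/L^2$. In their three-dimensional span they form a spherical triangle of area $\Omega\sim\sqrt3/L^2$.

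On this span, the noise is a Gaussian linear map $\mathbb R^3\to\mathbb R^2$, whose kernel is a uniformly random line. The face is singular exactly when the three features surround zero, that is, when this line meets the spherical triangle. The probability of this is $\Omega/(2\pi)$. ∎

## D Bounds on the Transporters

By a *hexagon* we mean a planar region with non-empty interior given by integer bounds $a_i\le x_i\le b_i$, $i=1,2,3$. It is a union of faces and may have fewer than six sides.

Each boundary edge changes exactly two coordinates by one, so the perimeter, counted in edges, is the sum of the three widths. Two intersecting hexagons can therefore be *merged* into the smallest hexagon containing both, without increasing the total perimeter.

**Lemma D.1.** *Let $T$ be a positive integer. Suppose that $W\ne0$ and that $\Sigma$ contains $m$ singular faces, all more than $3m+6T$ hops from $\partial\Sigma$. Then*

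$$\sum_{pq\subset\Sigma}\eta_{pq}^2\ \ge\ \frac{(2\pi/k)^2}{6}\,\log\Big(1+\frac{2T}m\Big).$$

*Proof.* Start with the singular faces and merge until the hexagons are disjoint. Then repeat the following step $T$ times. Choose a hexagon with non-zero circulation and record its boundary. Relax each of its six bounds by one, and merge until the family is disjoint again.

After $t$ steps, the total perimeter is at most $3m+6t$. Each hexagon contains a singular face and has diameter at most its perimeter, so all hexagons stay inside $\Sigma$. They cover all singular faces of $\Sigma$, so their circulations sum to $W$. The choice in the next step is therefore possible.

A recorded boundary lies in the interior of a hexagon of every later family. Hence the recorded boundaries are edge-disjoint. The one recorded after $t$ steps has at most $3m+6t$ edges and circulation at least $2\pi/k$ in absolute value. By Cauchy–Schwarz, it contributes at least $(2\pi/k)^2/(3m+6t)$. Summing over $0\le t<T$ proves the lemma. ∎

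**Theorem D.1.** *Let $|\Gamma|\nmid k$ and $L\ge2$. The infimum of $M_s$ over equivariant rules of radius $L$ has the order given in Table 1. Algorithm 1 attains this order for all $s\ge1$.*

*Proof.* We begin with the lower bounds. Choose $N\in\{2,3\}$ dividing $|\Gamma|$ but not $k$. By Lemma B.1, with probability at least $2/9$ we have $\sum_{\partial\Sigma}|\eta|\ge2\pi/k$. For $s\le1$, subadditivity of $x\mapsto x^s$ gives

$$5\ell M_s\ge\tfrac29(2\pi/k)^s.$$

For $s\ge1$, Jensen's inequality gives $M_s\ge M_1^s\ge cL^{-s}$. A singular face has an edge with $|\eta|\ge2\pi/(3k)$, so also $M_s\ge c\delta\ge cL^{-2}$ for every $s$.

It remains to gain the logarithm for $s=2$. We may assume that $L$ is large and that $\delta\le L^{-15/8}$, since otherwise $M_2\ge c\delta$ suffices. The expected number of singular faces in $\Sigma$ is then $O(L^{1/8})$. The expected number within $10\sqrt L$ hops of $\partial\Sigma$ is $O(L^{-3/8})$.

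By Markov's inequality, the hypotheses of Lemma D.1 hold with probability at least $1/5$, with $m\le L^{1/4}$ and $T=\lfloor\sqrt L\rfloor$. The expected sum of $\eta^2$ over the $O(L^2)$ edges of $\Sigma$ is thus at least $c\log L$.

For the upper bounds with $s\ge1$, Eq. 6 gives

$$M_s\le C\int_0^\pi t^{s-1}\min\big(1,(Lt)^{-2}\big)\,dt,$$

which has the stated order in each case.

For $s<1$, round $\arg F_p$ to the nearest multiple of $2\pi/|\Gamma|$, and let $d_p$ be the correction. Replace $\varphi_p$ by $\varphi_p+d_p/k$ and $\eta_{pq}$ by $\eta_{pq}+(d_q-d_p)/k$. The new rule is equivariant and has bounded turning angles. These vanish unless the short arc from $\arg F_p$ to $\arg F_q$ contains a rounding threshold. The law of $F$ is invariant under a common phase, so this has probability at most $|\Gamma|\,\mathbb E|\arg(F_q/F_p)|/(2\pi)=O(1/L)$. ∎

## E Approximate Equivariance

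Let $k=1$, let $R$ be the half-turn, and consider a rule that need not satisfy Eq. 2. Define

$$d_p=\varphi_{Rp}(R\omega)-\varphi_p(\omega)-\pi\in(-\pi,\pi],\qquad d_{pq}=\eta_{Rp,Rq}(R\omega)-\eta_{pq}(\omega).$$

The edge $pq$ is *asymmetric* if $\max(|d_p|,|d_q|,|d_{pq}|)\ge\pi/4$. Let $\varepsilon$ be the largest probability that an edge is asymmetric, and $\delta$ the largest probability that a face is singular.

**Theorem E.1.** *Every rule of radius $L$ satisfies $\Pr(W\ne0)+\ell\varepsilon\ge\frac14$, and hence Eq. 4. There are rules of radius $L$ with $\delta=0$ and $\varepsilon=O(1/L)$.*

*Proof.* We use the notation of Lemma B.1 with $N=2$. Let $E$ be the event that, in both $\omega^0$ and $\omega^1$, the circulation is zero and $R\gamma$ has no asymmetric edge. Then

$$\Pr(E)\ge1-2\Pr(W\ne0)-2\ell\varepsilon.$$

Eq. 1 gives $d_{pq}\equiv d_q-d_p$ modulo $2\pi$. On an edge that is not asymmetric, this is an equality of real numbers. On $E$, the errors along $R\gamma$ therefore telescope to less than $\pi/2$ in absolute value. In place of Eq. 5 we obtain $|u_0-v_1+D|<\pi/2$ and $|u_1-v_0+D|<\pi/2$, so

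$$|(u_0-u_1)+(v_0-v_1)|<\pi.$$

Both brackets are congruent to $\pi+d_0(\omega)$ modulo $2\pi$, so both exceed $3\pi/4$ in absolute value. They must have opposite signs. Given $a$ they are independent and identically distributed, so $\Pr(E)\le\frac12$.

For the last claim, take $F$ from Algorithm 1. Put $\varphi_p=0$ if $\operatorname{Re}F_p>0$ and $\varphi_p=\pi$ otherwise, and let $\eta_{pq}$ be the real difference $\varphi_q-\varphi_p$. No face is singular. An edge is asymmetric only if $\operatorname{Re}F$ changes sign across it, which has probability $O(1/L)$ as in App. D. ∎

**Corollary E.1.** *Consider a measurable gauge that commutes with translations, satisfies Eq. 2 and almost surely has no singular face. Let $\tau_p$ be the least radius at which the labels around $p$ determine $\varphi_p$ and the turning angles at $p$. Then $\Pr(\tau_p>L)\ge1/(28(2L+1))$ for all $L$, and so $\mathbb E\tau_p=\infty$.*

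*Proof.* Replace $\varphi_p$ by $0$ wherever $\tau_p>L$. On edges at such vertices, use the difference of the representatives in $[0,2\pi)$ as turning angle. This is a rule of radius $L$ with $\Pr(W\ne0)\le5\ell\Pr(\tau_p>L)$ and $\varepsilon\le2\Pr(\tau_p>L)$. Apply Theorem E.1. ∎

## F Unstructured Meshes

Let $S$ be the plane or a sphere of radius at least $100r$. The vertices form a Poisson process of unit intensity on $S$ and carry independent labels with a common, rotation invariant law. The mesh is their Delaunay triangulation, and we use the tangent planes and parallel transport of $S$.

A rule of radius $r$ computes the $k$-direction at $p$ from the labelled points within distance $r$ of $p$. It computes the real representative of $g_{q\to p}$ from those within distance $r$ of $p$ or $q$. It is equivariant if it commutes with all orientation preserving isometries of $S$. Singular faces are defined as in App. A and are located at their circumcentres. The rare faces with circumradius above $r$ may be counted either way.

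**Theorem F.1.** *There are absolute constants $c,r_0>0$ such that, for all $k\ge1$ and $r\ge r_0$, every equivariant rule of radius $r$ has on average at least $c/r^2$ singular faces per unit area. With Gaussian seeds, some equivariant rule has at most $C_k/r^2$.*

*Proof.* Fix $o\in S$, taken as the north pole if $S$ is a sphere. Near $o$, App. A expresses the field as a pair $(\varphi,\eta)$ that satisfies Eq. 2 for every rotation $R_t$ about $o$.

Call a set *covered* if each of its points is within distance $r$ of a vertex. The Voronoi cells visited by a curve define an edge path, and hence a total turning. If the curve is covered, this turning depends only on the labelled points within distance $2r$ of it. For a simple closed curve near $o$, it is the sum of the circulations of the faces whose circumcentres are enclosed.

Call a configuration *good* if the disc $B(o,7r)$ is covered and contains no circumcentre of a singular face. Let $\beta$ be the probability of not being good. The disc has area at most $49\pi r^2$ and is uncovered with probability at most $Ce^{-cr^2}$. For the lower bound, it therefore suffices to show $\beta\ge1/16$.

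Let $\gamma$ be a geodesic of length $7r$ from $o$, and let $Y$ be the part of its $2r$-neighbourhood outside $B(o,4r)$. Seen from $o$, points of $Y$ make an angle below $\pi/4$ with $\gamma$. Thus $Y$ and $R_\vartheta Y$ are disjoint for $\vartheta\in[\pi/2,3\pi/2]$.

Take independent labelled Poisson processes $a$ on $B(o,4r)$ and $y,z$ on $Y$. Let $\omega_{\vartheta,t}$ consist of $R_ta$, $y$ and $R_\vartheta z$, completed on the rest of $S$ by one further independent process. For each $\vartheta$ and $t$, this is again a labelled Poisson process.

For $t\in[0,2\pi)$, let $u(t)$ be the turning along $\gamma$ computed from $(R_ta,y)$ if $\gamma$ is covered, and let $u(t)=t$ otherwise. Define $v$ in the same way from $z$, and extend both periodically. Where $\gamma$ is covered, $u(t)+t$ is constant modulo $2\pi/k$, because only the initial direction rotates with $a$. So $u$ and $v$ take each value at finitely many points of the circle.

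If $\omega_{\vartheta,t}$ is good, then $u(t)-v(t-\vartheta)$ is minus the turning along the circular arc from the end of $\gamma$ to the end of $R_\vartheta\gamma$. This arc is more than $2r$ away from $B(o,4r)$, so its turning does not depend on $t$.

Now draw $t,t'$ uniformly from the circle and $\vartheta$ uniformly from $[\pi/2,3\pi/2]$, all independently. With probability at least $1-2\beta$,

$$u(t)-u(t')=v(t-\vartheta)-v(t'-\vartheta).$$

Let $U(t)$ be the fraction of $t'$ with $u(t')<u(t)$, and define $V$ likewise from $v$. Averaging over $t'$ gives

$$\mathbb E\,|U(t)-V(t-\vartheta)|\le2\beta.$$

Since the level sets of $v$ are finite, the value of $V$ at a uniform point of the circle is uniform on $[0,1]$. Given $a,y,z,t$, the point $t-\vartheta$ is uniform on a half circle, so $V(t-\vartheta)$ has density at most $2$. Its expected distance from any fixed number is then at least $1/8$. Hence $\beta\ge1/16$.

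For the upper bound, give each vertex $q$ a Gaussian seed of type $\rho_k$. Let $F_p$ be the sum of these seeds, transported to $p$ along geodesics and weighted by $\max(1-d(p,q)/r,0)$. Use the $k$-direction of $F_p$, with shortest rotations.

By the Mecke formula for Poisson processes, the expected number of faces per unit area with circumradius in $[x,2x]$ is at most $Cx^4e^{-cx^2}$. Given such a face, the other vertices form a Poisson process outside its circumdisc. Faces with $x>r/(20k)$ therefore contribute at most $C_k/r^2$ in total.

Consider a smaller face, with an edge $pq$. Except with probability $Ce^{-cr^2}$, there are at least $cr^2$ vertices in $B(p,r/2)$ and at most $Cr^2$ in $B(p,2r)$. The weights of a seed in $F_p$ and $F_q$ differ by $O(x/r)$. Transporting the seed to $p$ through $q$ changes its phase by $O(kx/r)$. Conditionally on the vertices, Lemma C.1 thus applies with $\sigma\le C_kx/r$.

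The curvature of the face is below $\pi/(2k)$, so it can be singular only if one of its edges has $k|g_{q\to p}|\ge\pi/2$. This has probability at most $C_kx^2/r^2+Ce^{-cr^2}$. Multiplying by $Cx^4e^{-cx^2}$ and summing over dyadic $x$ gives $C_k/r^2$. ∎
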